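# Green and Martin Kernels at Every Horizon in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) often describe a pair of nodes through the random walk (RW) between them. The finite-step Green and Martin kernels were proposed as structural encodings (SEs) that record the long-term behavior of this walk. Their standard computation takes $O(Knm)$ time for $n$ nodes, $m$ edges and horizon $K$, and it replaces the Martin kernel by a ratio that can be far from it. We remove both restrictions. Any weighted directed graph can be preprocessed in time $m\cdot\mathrm{poly}(\log(nK)/\varepsilon)$. Afterwards, for any nodes $x,y$ and any $k\le K$, the probability that the RW from $x$ reaches $y$ within $k$ steps is returned to additive error $\varepsilon$ in time $\mathrm{poly}(\log(nK)/\varepsilon)$. The same preprocessing samples the position of the RW at any time from any node, and it expresses the usual RW encodings as inner products of short node vectors. We assume no reversibility, aperiodicity or bound on the mixing time. The main tool is an entropy inequality: a sparsification that preserves the stationary distribution is accurate from every starting node and at every time.

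## 1 Introduction

Graph Transformers (GTs) learn about their input graph through structural encodings (SEs). GRIT (2) uses Relative Random Walk Probabilities (RRWP), which list the first $K$ transition probabilities for every pair of nodes. The cost grows with $K$, so in practice these encodings describe short distances only (3).

The work (1) set out to encode the long-term behavior of random walks (RWs). Its finite-step *Green kernel* counts expected visits to a node within $k$ steps, and its finite-step *Martin kernel* is the probability of at least one visit. The resulting encodings, GKSE and MKSE, were motivated by periodic substructures and directed graphs. They involve two compromises. Their computation takes $O(Knm)$ time, and the reported horizons are at most 41. Moreover, MKSE stores a ratio of Green kernels in place of the hitting probability.

This paper asks whether either compromise is necessary. Fast Laplacian solvers compute quantities that are summed over time, such as stationary probabilities and expected hitting times. A sharp deadline is harder, because a directed RW can keep its phase for a very long time. The answers at $k$ and $k+1$ may differ by 1. We show that sharp deadlines can nevertheless be handled for all pairs after nearly linear preprocessing, at a cost polynomial in the number of digits of $K$.

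The paper makes four contributions. (i) We give a nearly linear time data structure for the Martin kernel itself, that is, for the distribution functions of all $n^2$ hitting times (Theorem 3). (ii) We show that any Markov chain can be fast-forwarded: its position at time $k$, from any start, can be approximately sampled in $O(\log K)$ moves (Theorem 1). (iii) We approximate every channel of RRWP, GKSE and MKSE by query and key vectors of polylogarithmic dimension (Theorem 2). (iv) We show that removing the polynomial dependence on $1/\varepsilon$ would give almost linear time triangle detection (Proposition 1).

## 2 Related Work

**Structural Encodings for Graphs.** The distinguishing power of relative encodings is compared in (4), and the effect of truncating them is studied in (5). Graph random features (6) and sampling methods for truncated hitting times (7) avoid dense matrices. They simulate walks step by step, so their cost grows with the walk length.

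**Fast Algorithms for Random Walks.** Spielman and Srivastava (8) sketch all effective resistances. Directed Laplacian solvers (9; 10; 11; 12) compute stationary distributions, individual expected hitting times and escape probabilities, and a sketch of all commute times. These results do not resolve time. For undirected graphs, rational approximation applies the heat kernel to a vector in nearly linear time (13), using the fact that the spectrum is real.

The closest work is by Ahmadinejad, Peebles, Pyne, Sidford and Vadhan (14). They sparsify $k$-step directed RWs in nearly linear time by repeated squaring, in the tradition of (15). Their guarantee is in $L^2(\pi)$, where $\pi$ is the stationary distribution. From a single node $x$ it gives error $\varepsilon/\sqrt{\pi(x)}$, which is $\varepsilon\sqrt n$ even for uniform $\pi$. Theorem 1 follows their outline and uses the sampling and patching of (10). Its new content is a guarantee of $\varepsilon$ from every node. To our knowledge, no nearly linear time sampler was known for general directed graphs, even from one starting node.

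**Other Borrowed Ideas.** Pairing entropy increments with a quadratic energy is a known device in the study of harmonic functions (16). The landmark sets in Appendix B are related to the congestion reduction sets of (17; 18). The symmetry argument used to find them appears in (19; 20), and the diagonal estimate follows (8; 9).

## 3 Mathematical Background

### 3.1 Random Walk on Directed Graphs

Let $\mathbf P$ be a nonnegative matrix on a set $\mathcal V$ of $n$ nodes, with row sums at most 1. Missing mass kills the walk $(X_t)$, so sinks and directed acyclic graphs are included. Let $m$ be $n$ plus the number of nonzero entries. We write $\tau_S$ for the first time $t\ge0$ with $X_t\in S$, and $\tau_y^+$ for the first time $t\ge1$ with $X_t=y$. Both may be infinite.

Fix $K\ge2$ and $0<\varepsilon<1/2$, and put $L=\ln(nK/\varepsilon)$. The notation $\tilde O$ hides fixed powers of $L$. *With high probability* (w.h.p.) means with failure probability at most $e^{-cL}$, for any chosen constant $c$. Arithmetic operations have unit cost.

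### 3.2 Finite-step Green and Martin Kernels

Following (1), define

$$\mathbf G^{(k)}(x,y)=\sum_{t=0}^k\mathbf P^t(x,y),\qquad \mathbf M^{(k)}(x,y)=\mathbb P_x[\tau_y^+\le k].\tag{1}$$

We reserve $\mathbf M^{(k)}$ for the true probability. Off the diagonal, MKSE uses the ratio $\mathbf G^{(k)}(x,y)/\mathbf G^{(k)}(y,y)$. The two can differ greatly. On a directed path of length $k$ from $x$ to $y$ with a loop at $y$, the probability is 1 and the ratio is $1/(k+1)$.

Put $\Gamma_y(w)=\sum_{t<w}\mathbf P^t(y,y)$. Let $I$ be an interval of $w$ times. The Markov property at the first visit to $y$ during $I$ gives

$$\sum_{t\in I}\mathbf P^t(x,y)\le\Gamma_y(w).\tag{2}$$

In particular, $\Gamma_y$ is subadditive.

### 3.3 Algorithmic Tools

We use standard concentration bounds (21; 22) and three published results.

**Fact 1** (9; 11; 12). *Let $\mathbf Q\ge0$ be $n\times n$, with at most $m$ nonzero entries and row sums at most $1-\beta$. One can apply $(\mathbf I-\mathbf Q)^{-1}$ or its transpose to a vector $b$, with error $\zeta\|b\|_2$, in randomized time $m\,\mathrm{polylog}(n/(\beta\zeta))$.*

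**Fact 2** (23). *Given an unweighted undirected graph with $m$ edges and $\phi\in(0,1)$, one can partition its nodes in randomized time $O(m\log^4m/\phi)$ so that each part induces a graph of conductance at least $\phi$ and $O(\phi m\log^3m)$ edges join different parts.*

The outputs can be checked, by a residual and by power iteration for the spectral gap, respectively. Repetition therefore makes both routines succeed w.h.p.

**Fact 3** (24). *In a zero-sum game with payoffs bounded by a constant, let one player use multiplicative weights over $N$ strategies and let the other play best responses. After $O(\zeta^{-2}\log N)$ rounds, the average response is within $\zeta$ of optimal.*

## 4 Methodology: Fast-Forwarding the Kernels

We first compute transition probabilities, then visit counts, and finally hitting probabilities.

### 4.1 Computation of Long Random Walks

**Theorem 1.** *Let $J=\lfloor\log_2K\rfloor$. In time $\tilde O(m+n\varepsilon^{-4})$ one can compute stochastic matrices $\mathbf P_0,\dots,\mathbf P_J$ on $\mathcal V$ and two auxiliary nodes, each with $\tilde O(n\varepsilon^{-2})$ nonzero entries, with the following property. For $t=\sum_jt_j2^j$ in binary, put $\widetilde{\mathbf P}_t=\mathbf P_0^{t_0}\cdots\mathbf P_J^{t_J}$. For each fixed $f:\mathcal V\to[0,1]$, extended by zero, w.h.p.*

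$$\max_{t\le K}\ \max_{x\in\mathcal V}\ \big|\widetilde{\mathbf P}_tf(x)-\mathbf P^tf(x)\big|\le\varepsilon.\tag{3}$$

The proof is in Appendix A. A sample from $\widetilde{\mathbf P}_t(x,\cdot)$ takes at most $J+1$ moves. Read the auxiliary nodes as "killed" and apply eq. (3) to indicators. This shows that the law of the sample, including the randomness of preprocessing, is within $2\varepsilon$ of the law of $X_t$ in total variation.

The difficulty is that one sparse matrix stands for up to $K$ steps, so its error is reused up to $K$ times. We charge each use to the entropy lost by the walk and to the variance gained by a bounded martingale. Both totals are bounded independently of $K$.

### 4.2 Computation of the Finite-step Green Kernel

**Theorem 2.** *In time $\tilde O(m\varepsilon^{-2}+n\varepsilon^{-4})$ one can build a data structure with key vectors $\kappa_{y,j}\in\mathbb R^d$, where $y\in\mathcal V$, $0\le j\le\log_2(K+1)$ and $d=\tilde O(\varepsilon^{-2})$. W.h.p. it has the following property. Given any node $x$ and any interval $I\subseteq[0,K]$ of $w\ge1$ integers, it returns in time $\tilde O(\varepsilon^{-4})$ a vector $q_{x,I}$ such that, w.h.p.,*

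$$\Big|\langle q_{x,I},\kappa_{y,\lfloor\log_2w\rfloor}\rangle-\sum_{t\in I}\mathbf P^t(x,y)\Big|\le\varepsilon\,\Gamma_y(w)\qquad\text{for all }y.\tag{4}$$

The proof is in Appendix B. The choice $I=\{k\}$ gives a channel of RRWP with error $\varepsilon$. The choice $I=[0,k]$ gives a channel of GKSE with error $\varepsilon\mathbf G^{(k)}(y,y)$. Dividing each key by the estimate of $\mathbf G^{(k)}(y,y)$ gives the MKSE ratio with error at most $4\varepsilon$. The diagonal of MKSE is obtained separately, as the ratio of the counts on $[1,k]$ and $[0,k-1]$.

### 4.3 Computation of the Finite-step Martin Kernel

The following is our main result.

**Theorem 3.** *In time $\tilde O(m\varepsilon^{-6}+n\varepsilon^{-12})$ one can build a data structure of size $n\cdot\mathrm{poly}(L/\varepsilon)$ that w.h.p. has the following property. Given any $x,y\in\mathcal V$ and $k\le K$, it returns in time $\mathrm{poly}(L/\varepsilon)$ a number that is w.h.p. within $\varepsilon$ of*

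$$\mathbf M^{(k)}(x,y)=\mathbb P_x[\tau_y^+\le k].$$

The proof is in Appendix C. Visit probabilities are the convolution of the hitting law with the return probabilities at $y$. We must invert this convolution from noisy data without reading its $k$ coefficients. At resolution $w$, it suffices to invert it up to the time at which $\Gamma_y$ has grown by a moderate factor. On that range the problem is stable and has a sparse approximate solution.

## 5 Analysis of the Results

Table 1 compares methods at constant accuracy. Here $\omega$ is the exponent of matrix multiplication.

Table 1: Cost of access to all pairs at one horizon $k$ on a general directed graph.

| Method | Quantity | Preprocessing |
|---|---|---|
| Recursion (1) | $\mathbf G^{(k)}$ and its ratio | $O(knm)$ |
| Dense squaring | $\mathbf P^k,\mathbf G^{(k)}$ | $n^{\omega+o(1)}\log k$ |
| Simulation, as in (7) | $\mathbf P^k,\mathbf M^{(k)}$ | $\tilde O(m+nk)$ |
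| Theorems 2 and 3 | $\mathbf P^k,\mathbf G^{(k)},\mathbf M^{(k)}$ | $\tilde O(m)$ |

The first two methods are exact. There is an obstacle to making ours highly accurate.

**Proposition 1.** *If Theorem 3 held with $\varepsilon^{-o(1)}$ in place of the powers of $1/\varepsilon$, then triangles in an $m$-edge graph could be detected in randomized time $m^{1+o(1)}$.*

*Proof.* Take three copies of the node set. For each ordered adjacent pair $(u,v)$, add the arcs $u_1\to v_2$ and $u_2\to v_3$. For the simple RW, $\mathbf M^{(2)}(x_1,y_3)$ is at least $n^{-2}$ if $x$ and $y$ have a common neighbor, and is zero otherwise. Query each edge $xy$ with $\varepsilon=1/(3n^2)$. $\square$

Our exponents are large, and we make no claim about practical speed. The theorems concern the encodings, so dense attention over all pairs still has its usual cost.

## 6 Conclusion

At any fixed additive accuracy, the finite-step Green and Martin kernels of every directed graph are available after nearly linear preprocessing. The horizon enters only through its logarithm, and the hitting probability needs no surrogate. The best dependence on $\varepsilon$ remains open.

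## References

1. *Unleashing Graph Transformers with Green and Martin Kernels.* Manuscript.
2. L. Ma et al. Graph inductive biases in transformers without message passing. ICML 2023.
3. S. Geisler et al. Transformers meet directed graphs. ICML 2023.
4. M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML 2024.
5. J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.
6. I. Reid et al. Linear transformer topological masking with graph random features. arXiv:2410.03462.
7. P. Sarkar, A. Moore, A. Prakash. Fast incremental proximity search in large graphs. ICML 2008.
8. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
9. M. Cohen et al. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016.
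10. M. Cohen et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017.
11. M. Cohen et al. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.
12. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA 2019.
13. L. Orecchia, S. Sachdeva, N. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. STOC 2012.
14. A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS 2023.
15. E. Rozenman, S. Vadhan. Derandomized squaring of graphs. RANDOM 2005.
16. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab., 2015.
17. Y. Gao, Y. Liu, R. Peng. Fully dynamic electrical flows. FOCS 2021.
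18. K. Axiotis, A. Mądry, A. Vladu. Faster sparse minimum cost flow by electrical flow localization. FOCS 2021.
19. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
20. Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC 2019.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
22. D. Achlioptas. Database-friendly random projections. JCSS, 2003.
23. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
24. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games Econ. Behav., 1999.

# A Mathematical Details: Long Random Walks

## A.1 Pieces and Their Sparse Copies

Fix a positive probability vector $\pi$. A *$\pi$-chain* is a stochastic matrix $\mathbf P$ with $\pi\mathbf P=\pi$. Its *flow* is $\mathrm{diag}(\pi)\mathbf P$, whose row and column sums both equal $\pi$.

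A *piece* is a nonzero nonnegative matrix $F$, with row sums $r$ and column sums $c$. Its *size* is the number of nonzero rows plus the number of nonzero columns. Write $\|a\|_r^2=\sum_xr(x)a(x)^2$ and $\mathrm{Var}_r(a)=\min_{\alpha\in\mathbb R}\|a-\alpha\|_r^2$. The piece has *gap* $\gamma\in(0,1]$ if

$$a^\top Fb\le(1-\gamma)\|a\|_r\|b\|_c\qquad\text{whenever }r^\top a=c^\top b=0.$$

A rank-one piece has gap 1. Centering $a$ and $b$ and expanding the square gives, for all $a,b$,

$$\sum_{x,y}F(x,y)\,(a(x)-b(y))^2\ge\gamma\,\big(\mathrm{Var}_r(a)+\mathrm{Var}_c(b)\big).\tag{5}$$

A *$\delta$-copy* of $F$ is a nonnegative matrix $\widetilde F$ with the same row and column sums such that $|a^\top(\widetilde F-F)b|\le\delta\|a\|_r\|b\|_c$ for all $a,b$. It is *accurate for $h$* if $|((\widetilde F-F)h)(x)|\le\delta r(x)$ for all $x$.

Two nonnegative vectors with equal totals are the row and column sums of a sparse nonnegative matrix. To find it, repeatedly match a row with a column until one is exhausted. This *completion* takes linear time, and its number of entries is at most the sum of the two support sizes.

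**Lemma 1.** *Let $F$ be a piece of size $s$, given explicitly or as a rank-one product, and let $0<\delta<1$. In time $\tilde O(s\delta^{-2})$ beyond reading $F$, one can draw a matrix with $\tilde O(s\delta^{-2})$ entries that is w.h.p. a $\delta$-copy. For each fixed $[0,1]$-valued $h$, it is w.h.p. accurate for $h$.*

*Proof.* Put $\delta'=\delta/4$ and $N=\lceil CL/\delta^2\rceil$, with $C$ a large constant. Each nonzero row $x$ draws $N$ entries from $F(x,\cdot)/r(x)$. Each nonzero column $y$ draws $N$ entries from $F(\cdot,y)/c(y)$. All draws are independent. A draw of $(x,y)$ adds $\sigma(x,y)/N$ to that entry of a matrix $F'$, where

$$\sigma(x,y)=\big(1/r(x)+1/c(y)\big)^{-1}\le\min\{r(x),c(y)\}.$$

The expected number of draws of $(x,y)$ is $NF(x,y)/\sigma(x,y)$, so $\mathbb EF'=F$.

Scale entry $(x,y)$ by $(r(x)c(y))^{-1/2}$. Each draw then contributes a matrix $Z$ of norm at most $1/N$. The sum of the matrices $\mathbb E ZZ^\top$ is diagonal, with entries

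$$\sum_y\frac{F(x,y)\sigma(x,y)}{Nr(x)c(y)}\le\frac1N.$$

The same holds for $Z^\top Z$. By the matrix Bernstein inequality, w.h.p. $|a^\top(F'-F)b|\le\delta'\|a\|_r\|b\|_c$ for all $a,b$.

Next, $(F'h)(x)/r(x)$ is a sum of independent terms in $[0,1/N]$ and has mean at most 1. Hence it is w.h.p. within $\delta'$ of its mean. In particular, the row sums of $F'$ are within a factor $1\pm\delta'$ of $r$, and likewise for the columns.

Set $\widetilde F=F'/(1+\delta')+F''$, where $F''$ is a completion of the missing row and column sums. These lie in $[0,2\delta'r]$ and $[0,2\delta'c]$. By Cauchy–Schwarz, $|a^\top F''b|\le2\delta'\|a\|_r\|b\|_c$ and $|a^\top Fb|\le\|a\|_r\|b\|_c$. The three terms of

$$\widetilde F-F=\frac{F'-F}{1+\delta'}-\frac{\delta'F}{1+\delta'}+F''$$

thus contribute at most $\delta'$, $\delta'$ and $2\delta'$ to each required bound. $\square$

## A.2 Stability from Every Node

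**Lemma 2.** *Let the flow of a $\pi$-chain $\mathbf P$ be a sum of pieces $F_j$ of gap $\gamma$. Let $\widetilde{\mathbf P}$ have flow $\sum_j\widetilde F_j$, where $\widetilde F_j$ is a $\delta$-copy of $F_j$ and $\delta\le\gamma/20$. Let $f$ be $[0,1]$-valued. Suppose that every copy is accurate for $\mathbf P^sf$ and $(\mathbf P^sf)^2$, for all $0\le s<T$. Then for every node $x_0$,*

$$\big|\widetilde{\mathbf P}^Tf(x_0)-\mathbf P^Tf(x_0)\big|\le\frac{40\delta}{\gamma^2}\Big(1+\ln\frac1{\pi(x_0)}\Big).$$

*Proof.* Put $\mu_t=\widetilde{\mathbf P}^t(x_0,\cdot)$, $\rho_t=\mu_t/\pi$, $h_t=\mathbf P^{T-t}f$ and $E_j=\widetilde F_j-F_j$. For $0\le t<T$, define

$$v_{t,j}=\mathrm{Var}_{r_j}(\sqrt{\rho_t}),\qquad q_{t,j}=\sum_{x,y}\rho_t(x)F_j(x,y)\,(h_{t+1}(y)-h_t(x))^2.$$

Let $V$ and $Q$ be their sums over $t$ and $j$. Since $h_t=\mathbf Ph_{t+1}$, telescoping $\mu_th_t$ and $\mu_t(h_t^2)$ gives

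$$\widetilde{\mathbf P}^Tf(x_0)-\mathbf P^Tf(x_0)=\sum_{t,j}\rho_t^\top E_jh_{t+1},\tag{6}$$

$$1\ge\mu_T(h_T^2)-\mu_0(h_0^2)=Q+\sum_{t,j}\rho_t^\top E_j(h_{t+1}^2).\tag{7}$$

*Step 1: entropy bounds $V$.* Let $\mathcal H_t=\sum_x\pi(x)\rho_t(x)\ln\rho_t(x)$ and $\widetilde F=\sum_j\widetilde F_j$. Both marginals of $\widetilde F$ equal $\pi$, and $\sum_x\rho_t(x)\widetilde F(x,y)=\pi(y)\rho_{t+1}(y)$. Therefore

$$\mathcal H_t-\mathcal H_{t+1}=\sum_{x,y}\widetilde F(x,y)\Big[\rho_t(x)\ln\frac{\rho_t(x)}{\rho_{t+1}(y)}-\rho_t(x)+\rho_{t+1}(y)\Big].$$

The bracket is at least $(\sqrt{\rho_t(x)}-\sqrt{\rho_{t+1}(y)})^2$, because $\ln z\ge2(1-z^{-1/2})$. Each $\widetilde F_j$ has gap $\gamma/2$, so eq. (5) gives $\mathcal H_t-\mathcal H_{t+1}\ge\frac\gamma2\sum_jv_{t,j}$. As $\mathcal H_0=\ln(1/\pi(x_0))$ and $\mathcal H_T\ge0$,

$$V\le\frac2\gamma\ln\frac1{\pi(x_0)}.\tag{8}$$

*Step 2: the error of one piece.* Fix $t,j$ and omit these indices from $\rho,E,F,r,c,v,q$. Let $\alpha$ be the $r$-weighted mean of $\sqrt\rho$ and put $b=\sqrt\rho-\alpha$. Then $\rho=\alpha^2+2\alpha b+b^2$ and $\|b\|_r^2=v$.

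Let $h$ be $h_{t+1}$ or $h_{t+1}^2$. The row and column sums of $E$ vanish, so the term $\alpha^2$ contributes nothing and $h$ may be centered. Use the copy bound for $2\alpha b$ and accuracy for $b^2$:

$$|\rho^\top Eh|\le2\delta\alpha\sqrt{v\,\mathrm{Var}_c(h)}+\delta v\le\delta\big(2v+\alpha^2\mathrm{Var}_c(h)\big).$$

We have $\alpha^2\le2\rho(x)+2b(x)^2$ and $|h_{t+1}(y)-h_t(x)|\le1$. Hence eq. (5) gives

$$\gamma\alpha^2\,\mathrm{Var}_c(h_{t+1})\le\sum_{x,y}F(x,y)\,\alpha^2(h_{t+1}(y)-h_t(x))^2\le2q+2v.$$

Also $\mathrm{Var}_c(h_{t+1}^2)\le4\,\mathrm{Var}_c(h_{t+1})$, since squaring is 2-Lipschitz on $[0,1]$. For both choices of $h$ we conclude that

$$|\rho^\top Eh|\le\frac{10\delta}\gamma\,(v+q).\tag{9}$$

*Step 3: summation.* Eqs. (7) and (9) give $Q\le1+(V+Q)/2$, so $Q\le2+V$. By eqs. (6) and (9), the error is at most $20\delta(1+V)/\gamma$. Now apply eq. (8). $\square$

## A.3 Repeated Squaring

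Call two chains *$\eta$-close for $f$* if their $t$-th powers applied to $f$ differ by at most $\eta$, at every node and for all $t\le K$. Below, $f$ is $[0,1]$-valued, and $1/\eta$ and $1/\min\pi$ are at most $e^{O(L)}$.

Suppose a flow is given as a sum of pieces of total size $s$ and gap $\gamma\ge L^{-O(1)}$. Apply Lemma 1 to each piece, with $\delta$ a small multiple of $\eta\gamma^2/L$. We call this *resampling*. The new $\pi$-chain has $\tilde O(s\eta^{-2})$ entries. For each fixed $f$ it is w.h.p. $\eta$-close to the old chain, by Lemma 2 and a union bound over $2K$ functions.

**Lemma 3.** *Given a $\pi$-chain with $m'$ entries, one can compute in time $\tilde O(m'+n\eta^{-2})$ a $\pi$-chain with $\tilde O(n\eta^{-2})$ entries that, for each fixed $f$, is w.h.p. $2\eta$-close to it.*

*Proof.* Remove the flow entries smaller than $\eta\min\pi/(Kn)$ and add a completion of the removed sums. Each row of the chain changes by at most $\eta/K$ in total variation, so the result is $\eta$-close. Treat each of the at most $2n$ new entries as a piece.

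View the remaining entries as edges of a bipartite graph between rows and columns. Split them into $O(L)$ classes, with weights within a factor 2 in each class. Apply Fact 2 to each class, with $\phi=\Theta(L^{-3})$ small enough that at most half of the edges are cut, and repeat on the cut edges. Each node lies in $O(L^2)$ of the resulting parts.

With its weights, each nontrivial part has conductance at least $\phi/2$. Cheeger's inequality bounds the second eigenvalue of its normalized adjacency matrix by $1-\phi^2/8$. As the graph is bipartite, the corresponding piece has gap $\phi^2/8$. Resample this decomposition. $\square$

*Proof of Theorem 1.* Put $\eta=\varepsilon/(3J+7)$ and $\beta=\eta/K$.

We first pass to a $\pi$-chain. Add an absorbing node $\partial$ to obtain a stochastic matrix $\overline{\mathbf P}$. Add a second node $o$. From $\mathcal V\cup\{\partial\}$, move to $o$ with probability $\beta$ and otherwise follow $\overline{\mathbf P}$. From $o$, move to a uniform node of $\mathcal V\cup\{\partial\}$. This chain $\mathbf P^\circ$ has a stationary measure equal to 1 at $o$ and to

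$$\tfrac1{n+1}\mathbf 1^\top(\mathbf I-(1-\beta)\overline{\mathbf P})^{-1}$$

elsewhere. Its stationary probabilities are therefore at least $\beta/(2n+2)$.

By Fact 1, compute a probability vector $\pi$ within a factor $1\pm\beta$ of these probabilities. The matrix $\mathrm{diag}(\pi)\mathbf P^\circ$ has row sums $\pi$ and column sums at most $(1+3\beta)\pi$. Divide it by $1+3\beta$ and add a completion. This gives the flow of a $\pi$-chain $\mathbf P^*$ with $O(m)$ entries. Its rows at $\mathcal V\cup\{\partial\}$ are within $4\beta$ of those of $\overline{\mathbf P}$ in total variation. Thus replacing $\mathbf P$ by $\mathbf P^*$ costs at most $4\eta$ up to time $K$.

Obtain $\mathbf P_0$ from $\mathbf P^*$ by Lemma 3. If $\mathbf P_j$ has flow $F$, then $\mathbf P_j^2$ has flow $\sum_zF(\cdot,z)F(z,\cdot)/\pi(z)$. These are rank-one pieces of total size $\tilde O(n\eta^{-2})$. Resample them and apply Lemma 3 to obtain $\mathbf P_{j+1}$. This takes time $\tilde O(n\eta^{-4})$. Conditionally on the earlier rounds, $\mathbf P_{j+1}$ is w.h.p. $3\eta$-close to $\mathbf P_j^2$ for $f$.

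For $t\le K$, put

$$f_j=\mathbf P_0^{t_0}\cdots\mathbf P_{j-1}^{t_{j-1}}\mathbf P_j^{\lfloor t/2^j\rfloor}f.$$

Then $f_0=\mathbf P_0^tf$ and $f_J=\widetilde{\mathbf P}_tf$. With $s=\lfloor t/2^{j+1}\rfloor$,

$$f_j-f_{j+1}=\mathbf P_0^{t_0}\cdots\mathbf P_j^{t_j}\big(\mathbf P_j^{2s}-\mathbf P_{j+1}^s\big)f,$$

which has supremum norm at most $3\eta$. The total error is at most $(4+2+3J)\eta\le\varepsilon$. $\square$

# B Mathematical Details: Finite-step Green Kernel

## B.1 The Discounted Kernel

**Lemma 4.** *Let $\mathbf Q=\lambda\mathbf P$ with $0<\lambda<1$ and $1/(1-\lambda)=O(K)$, and let $G=(\mathbf I-\mathbf Q)^{-1}$. In time $\tilde O(m\varepsilon^{-2})$ one can compute vectors $q_x,\kappa_y$ of dimension $\tilde O(\varepsilon^{-2})$ such that w.h.p. $|\langle q_x,\kappa_y\rangle-G(x,y)|\le\varepsilon G(y,y)$ for all $x,y$.*

*Proof.* All probabilities in this proof refer to $\mathbf Q$. Let $G_S$ be the Green kernel of the walk killed on $S$, extended by zero. Let $\Pi_S(x,s)=\mathbb P_x[\tau_S<\infty,\,X_{\tau_S}=s]$. Each can be applied with one use of Fact 1. The Markov property gives

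$$G=G_S+\Pi_SG,\qquad G_S(x,y)=\mathbb P_x[\tau_y<\tau_S]\,G_S(y,y).\tag{10}$$

We describe the solves as exact. Accuracy $e^{-O(L)}$ suffices, because $\Pi_S$ contracts the supremum norm, the other operators have norm $e^{O(L)}$, and all divisors are at least 1.

*Step 1: diagonals.* Put $\nu=\mathbf 1^\top G$ and $d(u)=1-\sum_v\mathbf Q(u,v)$. Expanding the squares and using $\nu(\mathbf I-\mathbf Q)=\mathbf 1^\top$ gives, for every $h$,

$$2\sum_u\nu(u)h(u)\,((\mathbf I-\mathbf Q)h)(u)=\sum_{u,v}\nu(u)\mathbf Q(u,v)(h(u)-h(v))^2+\sum_u(1+\nu(u)d(u))h(u)^2.$$

The right side is $\|Ah\|_2^2$ for an explicit matrix $A$ with $O(m)$ entries. For $h=G(\cdot,y)$, the left side is $2\nu(y)G(y,y)$. Project the columns of $AG$ randomly to $O(L)$ dimensions. This estimates every $G(y,y)$ within any fixed factor using $O(L)$ solves. The same applies to $G_S$ on $\mathcal V\setminus S$.

*Step 2: landmarks.* Given $T\subseteq\mathcal V$, let $\ell_S(y)=\sum_{s\in T}\mathbb P_s[\tau_y<\tau_S]$. It vanishes on $S$. By eq. (10) and Step 1, we can compute estimates with $\ell_S\le\hat\ell_S\le2\ell_S+1$ in time $\tilde O(m)$.

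Let $R=\lceil CL\rceil$. We find $S$ with $|S|\le|T|/2$ and $\max_y\ell_S(y)\le8R+1$. Start with $S=\emptyset$ and all nodes active. In each of at most $R$ rounds, add $b=\lfloor|T|/(2R)\rfloor$ independent uniform active nodes to $S$. Then deactivate every $y$ with $\hat\ell_S(y)\le8R+1$. Later additions only decrease $\ell_S$.

Among $b+1$ independent uniform active nodes, a given trajectory hits at most one strictly before all the others. By symmetry, the expected average of $\ell_S$ over the active nodes is at most $|T|/(b+1)\le2R$. A node stays active only if $\ell_S(y)>4R$. The expected number of active nodes thus halves in each round, and w.h.p. none remains.

Iterating from $T_0=\mathcal V$ gives sets $T_0,\dots,T_H=\emptyset$ with $H=O(L)$ and

$$\sum_{s\in T_i}\mathbb P_s[\tau_y<\tau_{T_{i+1}}]\le8R+1\qquad\text{for all }i,y.$$

*Step 3: factorization.* Put $U_0=\mathbf I$ and $U_i=\Pi_{T_1}\cdots\Pi_{T_i}$. Each row of $U_i$ is a subprobability vector on $T_i$. Iterating eq. (10) gives $G=\sum_{i<H}U_iG_{T_{i+1}}$. Hence $G(x,y)=\langle u_x,v_y\rangle$, where

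$$u_x(i,s)=U_i(x,s),\qquad v_y(i,s)=G_{T_{i+1}}(s,y)\qquad(i<H,\ s\in T_i).$$

We have $\|u_x\|_2^2\le H$. Eq. (10) and Step 2 give $\|v_y\|_2^2\le H(8R+1)G(y,y)^2$. A random sign projection to $O(L^4\varepsilon^{-2})$ dimensions therefore preserves all inner products as required (22).

One projected coordinate consists of the vectors $\sum_iU_i\xi_i$ and $\sum_i\xi_i^\top G_{T_{i+1}}$, where $\xi_i$ is a sign vector on $T_i$. These take $O(H^2)$ solves. $\square$

## B.2 Visits During an Interval

*Proof of Theorem 2.* Put $\zeta=\varepsilon/21$. For each $j$, apply Lemma 4 with accuracy $\zeta$ and $\lambda=1-2^{-j-1}$. Its vectors $\kappa_y$ are the keys $\kappa_{y,j}$. Apply Theorem 1 with accuracy $\zeta$ and horizon $K+1$. W.h.p. eq. (3) holds for all the functions $G(\cdot,y)/G(y,y)$ at once. These are $[0,1]$-valued and depend only on $\mathbf P$, $j$ and $y$.

Let $I=[t,t+w)$ and $j=\lfloor\log_2w\rfloor$. Multiplying out gives

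$$\sum_{s\in I}\mathbf P^s=\sum_{s=0}^wc_s\mathbf P^{t+s}G,\qquad c_0=1,\quad c_w=-\lambda,\quad c_s=1-\lambda\ \ (0<s<w).$$

Here $\|c\|_1\le3$. Splitting time into blocks of length $w$ and using eq. (2),

$$G(y,y)\le\frac{\Gamma_y(w)}{1-\lambda^w}\le\frac{\Gamma_y(w)}{1-e^{-1/2}}\le3\Gamma_y(w).$$

Draw $s$ with probability $|c_s|/\|c\|_1$, then draw $z$ from $\widetilde{\mathbf P}_{t+s}(x,\cdot)$. Form the vector $\|c\|_1\,\mathrm{sgn}(c_s)\,q_z$, with $q_z=0$ at the auxiliary nodes. Its inner product with $\kappa_{y,j}$ is at most $6G(y,y)$ in absolute value. The mean of this inner product is within $6\zeta G(y,y)$ of the desired sum.

Let $q_{x,I}$ be the average of $O(L\zeta^{-2})$ independent copies. By Hoeffding's inequality, w.h.p. the error is at most $7\zeta G(y,y)\le\varepsilon\Gamma_y(w)$ for all $y$. $\square$

Each query uses fresh randomness, and successful preprocessing is valid for all queries. Queries may therefore be chosen adaptively.

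# C Mathematical Details: Finite-step Martin Kernel

## C.1 Renewal Identities and Step Functions

Fix $x,y$ and write $\Gamma=\Gamma_y$. All sequences vanish at negative times, and $*$ denotes convolution. For $t\ge0$, put

$$g(t)=\mathbf P^t(y,y),\qquad p(t)=\mathbf P^t(x,y)\mathbb 1_{\{t\ge1\}},$$

$$\varphi(t)=\mathbb P_x[\tau_y^+=t],\qquad a(t)=\mathbb P_y[\tau_y^+>t].$$

Decomposing at the first and at the last visit to $y$ gives, respectively,

$$p=\varphi*g,\qquad a*g=\mathbb 1_{[0,\infty)}.\tag{11}$$

Since $a$ is nonincreasing, $a(t)\Gamma(t+1)\le1$.

A step function on an integer interval is stored by its breakpoints and values.

**Lemma 5.** *Let $A:\{0,\dots,u\}\to[0,M]$ be nondecreasing, with $M$ known. Suppose its values can be evaluated with error $\zeta M$. Then $O(\zeta^{-1}\log2u)$ evaluations give a step function, with as many steps, that is within $6\zeta M$ of $A$.*

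*Proof.* Start from $[0,u]$. Bisect each interval of length at least 2 whose endpoint estimates differ by more than $3\zeta M$. On such an interval $A$ increases by more than $\zeta M$, so there are at most $1/\zeta$ of them at each depth. On an unsplit interval with interior points, $A$ increases by at most $5\zeta M$. Give each point the estimate at the nearest evaluated point at or before it. $\square$

**Lemma 6.** *Let $\psi,\Lambda$ be step functions on $[0,u)$ with at most $s$ steps, and suppose $R\|\psi\|_\infty+\|\Lambda\|_\infty=O(1)$. Consider minimizing $\max_{0\le t<u}|(e*\psi-\Lambda)(t)|$ over sequences $e$ on $[0,u)$ with $\|e\|_1\le R$. A solution within $\zeta$ of optimal, with $O(\zeta^{-2}\log2u)$ nonzero terms, can be found in time $\mathrm{poly}(s,\log2u,1/\zeta)$.*

*Proof.* Apply Fact 3. The first player chooses $t$ and a sign. The second chooses a mass $\pm R$ at a position $i\in[0,u)$. The payoff is the signed residual at $t$.

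Each round adds $O(s)$ breakpoints to the weights of the first player, so these remain step functions of polynomial size. A best response maximizes $|\sum_t\xi(t)\psi(t-i)|$, where $\xi$ is the difference of the weights of the two signs. This sum is piecewise linear in $i$. Its breakpoints are among the differences of the breakpoints of $\xi$ and $\psi$. It suffices to test these and the two endpoints. $\square$

## C.2 Inversion at One Resolution

For $w\ge1$, let $\chi=\mathbb 1_{[0,w)}$, $\Lambda=\chi*\chi/w$ and $\theta_w=\Lambda*\chi/w$. The function $\Lambda$ is a tent of height 1 supported in $[0,2w)$.

**Lemma 7.** *Let $0<\eta<1$. Suppose Theorem 2 is available with accuracy $\zeta=c\eta^3$, for a small absolute constant $c$, and with horizon $K'\ge\max\{t,w\}$. Then $(\varphi*\theta_w)(t)$ can be estimated within $\eta$ using $\mathrm{poly}(\log(2K')/\eta)$ queries and further operations.*

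*Proof.* We may assume $t\ge0$. Put $D=\Gamma(w)\ge1$ and $B=\lceil3/\eta\rceil+3$. All implied constants are absolute.

*Step 1: the exact inverse.* Define $e(s)=(a(s)-a(s-w))/w$, $\psi=\chi*g$ and $b=\Lambda*e$. By eq. (11), $e*g=\chi/w$. Consequently,

$$e*\psi=\Lambda,\qquad p*b=\varphi*\theta_w.\tag{12}$$

The sequence $e$ is nonnegative before time $w$ and nonpositive from then on. By telescoping, its negative mass is at most its positive mass $w^{-1}\sum_{s<w}a(s)$. Also $D\sum_{s<w}a(s)\le\sum_{s<2w}(a*g)(s)=2w$. Therefore

$$\|e\|_1\le\frac4D,\qquad\sum_{s\ge v}|e(s)|\le a(v-w)\le\frac1{\Gamma(v-w+1)}\quad(v\ge w).\tag{13}$$

*Step 2: the range of inversion.* Theorem 2 supplies estimates $\hat\Gamma\in[\Gamma/2,\Gamma]$. Put $\hat D=\hat\Gamma(w)$. If $\hat\Gamma(t+1)\le2B\hat D$, take $u=t+1$. Otherwise, bisection finds $u\le t+1$ with $\hat\Gamma(u-1)\le2B\hat D<\hat\Gamma(u)$. In both cases,

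$$\Gamma(u)\le5BD,\qquad\text{and either }u=t+1\text{ or }\Gamma(u)\ge BD.$$

We claim that

$$\sum_{s\ge u}p(t-s)\,|b(s)|\le\frac1{B-3}\le\frac\eta3.\tag{14}$$

The sum vanishes if $u=t+1$. Otherwise, subadditivity gives $u>3w$ and $\Gamma(u-3w)\ge(B-3)D$. For $s\ge u$, only the terms $e(s')$ with $s'\ge u-2w$ contribute to $b(s)$. Moreover, $p*\Lambda\le D$ by eq. (2). So the sum is at most $D\sum_{s'\ge u-2w}|e(s')|$, and eq. (13) proves the claim.

*Step 3: a sparse inverse.* Put $M=10B\hat D$, so that $\Gamma(u)\le M\le10BD$. Apply Lemma 5 to $\Gamma$ on $\{0,\dots,u\}$. Since

$$\psi(s)=\Gamma(s+1)-\Gamma(\max\{s+1-w,0\}),$$

we obtain a step function $\hat\psi$ within $O(\zeta BD)$ of $\psi$ on $[0,u)$. Choose a step function $\hat\Lambda$ with $O(1/\zeta)$ steps that is within $\zeta$ of $\Lambda$.

Apply Lemma 6 to $\hat\psi$ and $\hat\Lambda$ with $R=4/\hat D\in[4/D,8/D]$. Its hypothesis holds because $0\le\psi\le D$. By eqs. (12) and (13), the restriction of $e$ to $[0,u)$ is feasible and has residual $O(\zeta B)$. Hence we find a sparse $\hat e$ with $\|\hat e\|_1\le8/D$ such that

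$$r:=\hat e*\psi-\Lambda\quad\text{satisfies}\quad|r|=O(\zeta B)\text{ on }[0,u).$$

Put $\hat b=\Lambda*\hat e$. By eq. (12),

$$\hat b-b=e*\psi*(\hat e-e)=e*r.$$

All sequences vanish at negative times, so $|\hat b-b|=O(\zeta B/D)$ on $[0,u)$. With eq. (2), this gives

$$\sum_{s<u}p(t-s)\,|\hat b(s)-b(s)|\le\Gamma(u)\cdot O(\zeta B/D)=O(\zeta B^2).\tag{15}$$

*Step 4: evaluation.* The function $A(s)=\sum_{0\le i<s}p(t-i)$ on $\{0,\dots,u\}$ is nondecreasing and at most $M$. Theorem 2 evaluates it within $\zeta M$. Let $\hat A$ be given by Lemma 5, and output

$$\sum_{0\le s<u}\big(\hat A(s+1)-\hat A(s)\big)\,\hat b(s).$$

Only the breakpoints of $\hat A$ contribute, and each value of $\hat b$ is computed from the sparse sequence $\hat e$. The supremum and total variation of $\hat b$ are $O(1/D)$. By summation by parts, the output is within $O(\zeta B)$ of $\sum_{s<u}p(t-s)\hat b(s)$.

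By eqs. (12), (14) and (15), the total error is $\eta/3+O(\zeta B^2)$. This is at most $\eta$ for small $c$. $\square$

## C.3 Summing over Resolutions

*Proof of Theorem 3.* Let $W$ be the least power of two with $W\ge2(K+1)/\varepsilon$, and put $\eta=\varepsilon/(2\log_2W)$. Build the structure of Theorem 2 with horizon $W$ and accuracy $c\eta^3$. This takes time $\tilde O(m\varepsilon^{-6}+n\varepsilon^{-12})$. Only the sparse matrices and the node vectors are stored, which gives the size bound.

Let $\chi_w=\mathbb 1_{[0,w)}$ and

$$S_w=\mathbb 1_{[0,\infty)}*\chi_w*\chi_w/w^2.$$

Then $S_1=\mathbb 1_{[0,\infty)}$, so $\mathbf M^{(k)}(x,y)=(\varphi*S_1)(k)$. Since $\chi_{2w}(t)=\chi_w(t)+\chi_w(t-w)$,

$$S_w(t)-S_{2w}(t)=\tfrac34\,\theta_w(t)+\tfrac14\,\theta_w(t-w).$$

Summing over $w=1,2,4,\dots,W/2$ yields

$$\mathbf M^{(k)}(x,y)=\sum_w\Big[\tfrac34(\varphi*\theta_w)(k)+\tfrac14(\varphi*\theta_w)(k-w)\Big]+(\varphi*S_W)(k).$$

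For $t\le k$ we have $0\le S_W(t)\le(k+1)/W$. As $\varphi$ has mass at most 1, the last term lies in $[0,\varepsilon/2]$.

Estimate every other term by Lemma 7. Their total error is at most $\eta\log_2W=\varepsilon/2$. The computation makes $\mathrm{poly}(L/\varepsilon)$ queries to Theorem 2, all of which succeed w.h.p., and it takes $\mathrm{poly}(L/\varepsilon)$ time. $\square$
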